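# Adjustable robust optimization with mixed-integer uncertainty: an exact reduction to binary objective uncertainty

Claude

*Autonomous unpublished manuscript*

We study linear Adjustable Robust Optimization (ARO) problems with bounded mixed-integer decisions in both stages. Binary uncertain parameters are known to be transferable from the constraints to the objective function. We prove that the parameters need not be discrete. If they range over a bounded mixed-integer linear set, and no continuous parameter multiplies a continuous variable, then the problem has an exact reformulation with binary uncertainty in the objective function only. The reformulation gives the worst-case cost of every robustly feasible first-stage decision and identifies the infeasible ones. It requires neither complete recourse nor attainment of the worst case. With $p$ continuous parameters, it is $O(p+1)$ times as large as the linearized model, and for rational data it is built in polynomial time. The condition on products cannot be dropped: a single forbidden product can exclude every such reformulation with bounded variables and costs, whatever its size. The construction extends to any fixed number of stages.

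*Key words:* two-stage robust optimization; mixed-integer uncertainty; integer recourse; objective uncertainty; reformulation

## 1. Introduction

An adjustable problem is easier to handle when the scenario changes only the costs, because one set of wait-and-see decisions then serves all scenarios. Lefebvre et al. (2024) showed how to reach this situation when the uncertainty is discrete. Demands, capacities and weights, however, are often modeled as continuous quantities.

We consider the problem

$$\min_{x\in X}\ \{c^\top x+F(x)\},\qquad F(x)=\sup_{\eta\in E,\ \xi\in\Xi(x,\eta)}Q(x,\eta,\xi), \tag{1}$$

where $\eta$ collects $q$ binary parameters and $\xi$ collects $p$ continuous ones. The value $Q(x,\eta,\xi)$ is the minimum of $d^\top y$ over all $y\in Y$ such that

$$T(\eta,\xi)\,x+H(\eta,\xi)\,y\le f(\eta,\xi), \tag{2}$$

with $\min\emptyset=+\infty$. The maps $T$, $H$ and $f$ are affine, and the data are real. The nonempty set $X$ and the mixed-integer linear set $Y$ lie in given boxes, and some components of $x$ and $y$ may be required to be integer. We call $x$ *robustly feasible* if $F(x)<+\infty$.

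**Assumption 1.** *The columns of $T$ and $H$ that correspond to continuous variables do not depend on $\xi$.*

Thus $\eta$ may affect every coefficient, while $\xi$ may affect the right-hand side and the coefficients of integer variables.

**Related literature.** Exact methods for ARO with objective uncertainty were given by Kämmerling and Kurtz (2020) and by Arslan and Detienne (2022). Theorem 1 of Lefebvre et al. (2024) reduces constraint uncertainty to objective uncertainty for $p=0$, under complete recourse, with Lagrange multipliers that are optimized together with the scenario. Subramanyam (2022) obtained a reformulation with a single multiplier and without complete recourse, also for binary parameters. Lefebvre and Subramanyam (2025) corrected a closed form for that multiplier. They also showed that a valid multiplier can be computed in polynomial time for feasible instances with integer data, bounded decisions and a purely integer first stage. To our knowledge these are the strongest available reformulations with mixed-integer recourse, and all of them require $p=0$.

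With fixed continuous recourse and a fixed polytope of right-hand sides, the worst case occurs at a vertex, so the uncertainty is discrete in effect. With integer recourse this fails. Goerigk et al. (2022) proved that continuous budgeted right-hand side uncertainty then leads to $\Sigma_3^p$-hard problems, while the objective-uncertain problems they consider are in NP. One should therefore not expect an efficient reformulation that keeps the uncertainty set polyhedral. Poss et al. (2026) give a broader complexity classification.

Our construction uses scenarios that move with the decisions. This idea appears in semi-infinite programming (Seidel and Küfer 2019, Turan et al. 2023). It also appears in parametric column-and-constraint generation (Zeng and Wang 2022, Wang and Zeng 2023), where optimality conditions of linear programs are added iteratively to a master problem. Replacing a real quantifier by finitely many test points goes back at least to Ferrante and Rackoff (1975); see Sontag (1985) for complexity consequences. What we add is one compact system, indexed by a binary vector, that reproduces the whole function $F$, including unattained suprema.

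**Paper contribution.** Our results hold under Assumption 1 and the uncertainty model of Section 2, except for the counterexamples.

- In Section 2, we describe that model and show that no finite subset of the scenarios can replace the uncertainty set in general.
- In Section 3, we prove the main result, Theorem 1: problem (1) has an exact reformulation of polynomial size with binary objective uncertainty only. Theorem 2 shows that Assumption 1 cannot be removed.
- In Section 4, we extend Theorem 1 to several stages. The size remains polynomial when the number of stages is fixed.

## 2. Problem modeling

We write $e$ for a vector of ones. Let $\nu\ge2$ be the total number of variables, uncertain parameters, constraints and parameter–variable products in the model, once every integer variable is written in binary. The constraints describing $X$ and $E$ are not counted, since these sets will be left unchanged.

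### 2.1. Uncertainty model

**Assumption 2.** *The set $E\subseteq\{0,1\}^q$ is nonempty, and*

$$\Xi(x,\eta)=\{\xi\in[0,1]^p: D\xi\le g(x,\eta)\},$$

*where $g$ is affine. This polytope is nonempty for all $x\in X$ and $\eta\in E$.*

Fix numbers $L$ and $U$ with $L<d^\top y<U$ on the box containing $Y$, and put

$$Q_U=\min\{Q,U\},\qquad F_U=\min\{F,U\}.$$

Then $F_U(x)=F(x)<U$ if $x$ is robustly feasible, and $F_U(x)=U$ otherwise.

### 2.2. Expressiveness of the model

**Discrete uncertainty.** The setting of Lefebvre et al. (2024) is the case $p=0$, in which Assumption 1 is vacuous.

**Mixed-integer uncertainty.** Every nonempty bounded mixed-integer linear uncertainty set satisfies Assumption 2. Write its integer parameters in binary, rescale the continuous ones, and let $E$ consist of the binary vectors that have a continuous completion. In particular, all polytopes are covered.

**Decision-dependent uncertainty.** The right-hand side $g$ may depend on continuous and integer components of $x$, as long as the sets $\Xi(x,\eta)$ remain nonempty.

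**Uncertain costs.** These can be moved into (2) with an epigraph variable, subject to Assumption 1.

### 2.3. Two obstacles

The first example shows that one cannot discretize $\Xi$ and then apply a result for discrete uncertainty.

**Example 1.** Let $X=\Xi=[0,1]$, $q=0$, $c=-1$ and

$$Q(x,\xi)=\min\{2y_0:\ y_0+y_1+y_2\ge1,\ \ \xi\le1-y_1,\ \ x-\xi\le1-y_2,\ \ y\in\{0,1\}^3\}.$$

Then $Q=2$ if $0<\xi<x$, and $Q=0$ otherwise. The unique optimal solution is $x=0$, of cost $0$. Now replace $\Xi$ by any nonempty finite subset. Let $\bar x$ be its smallest positive element, or $1$ if there is none. The restricted problem has the unique solution $\bar x$, whose true cost is $2-\bar x\ge1$.

The second example shows that it is not enough to let the scenario depend on $x$.

**Example 2.** For $\xi\in[0,1]$, let

$$Q(\xi)=\min\{y_1:\ y_1\ge\xi-y_0,\ \ y_0\le\xi,\ \ y_0\in\{0,1\},\ \ y_1\in[0,1]\}.$$

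Then $Q(\xi)=\xi$ for $\xi<1$ and $Q(1)=0$, so no scenario attains $F=1$. However, any claim that the cost is at most $t\in[0,1)$ is refuted by the scenario $\xi=(1+t)/2$.

## 3. Theoretical development

Example 2 suggests the following scheme. The adversary announces a *rule*, encoded by a binary vector. The decision maker then claims a cost $t$, the rule turns $(x,t)$ into a scenario, and the decision maker must meet the claim in that scenario. We first linearize the model. We then build a family of rules in which, for each $x$, a single rule refutes all false claims. Finally, we move the choice of the rule to the objective function.

### 3.1. Linearization

**Lemma 1.** *Under Assumption 1, there is an affine map $\rho(x,\theta,\eta,\xi,v,w)\in\mathbb R^m$, with $v\in\{0,1\}^{n_B}$, $w\in[0,1]^{n_C}$ and $m,n_B,n_C=O(\nu)$, that has the following properties. For all $x\in X$, $\theta\in[L,U]$, $\eta\in\{0,1\}^q$ and $\xi\in[0,1]^p$,*

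$$Q_U(x,\eta,\xi)\le\theta\iff \rho(x,\theta,\eta,\xi,v,w)\le0\ \text{ for some }v,w, \tag{3}$$

*and $\rho\le e$ for all such arguments.*

*Proof:* Write the integer components of $y$, and copies of the integer components of $x$, in binary. By Assumption 1, every product in (2) then has a binary factor and a bounded factor. Replace each product by a new variable subject to the inequalities of McCormick (1976), which are exact in this case. Rescale the continuous components of $y$ and the new variables to $[0,1]$. Add the constraints of $Y$ and the inequality $d^\top y\le\theta$. This gives an affine system $\rho'\le0$ that is solvable if and only if $Q\le\theta$.

Let $M_0\ge0$ bound all components of $\rho'$ from above on the box of its arguments. With one more binary variable $v_0$, consider

$$\rho'\le M_0v_0\,e,\qquad L+(U-L)v_0\le\theta .$$

This system has a solution with $v_0=0$ if and only if $Q\le\theta$, and one with $v_0=1$ if and only if $\theta=U$. This proves (3). Dividing by a large constant gives $\rho\le e$. ∎

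### 3.2. Scenario rules

Let $k=p+2$. Given $x\in X$, $t\in[L,U]$, $\eta\in E$ and $v^1,\dots,v^k\in\{0,1\}^{n_B}$, let $P$ be the polytope of all vectors $z=(\theta,\xi,\sigma,w^1,s_1,\dots,w^k,s_k)$ such that

$$t\le\theta, \tag{4}$$

$$L\le\theta\le U,\qquad \xi\in\Xi(x,\eta),\qquad \sigma\ge0, \tag{5}$$

$$\rho(x,\theta,\eta,\xi,v^i,w^i)\le s_ie,\qquad w^i\in[0,1]^{n_C},\qquad 0\le s_i\le1\qquad (i=1,\dots,k), \tag{6}$$

$$\sigma\le s_i\qquad (i=1,\dots,k). \tag{7}$$

Informally, the $v^i$ are integer responses that the adversary guards against, and $\sigma$ is the margin by which they fail. The polytope is nonempty: take $\theta=t$, any $\xi\in\Xi(x,\eta)$, $\sigma=0$, $w^i=0$ and $s_i=1$.

Write (4)–(7) as $Az\le b$. The matrix $A\in\mathbb R^{r\times n}$ is constant and has rank $n$, and $b$ is affine in $(x,t,\eta,v^1,\dots,v^k)$. Choose the following constants:

- $\kappa\ge1$ bounds the absolute entries of the inverses of all nonsingular $n\times n$ submatrices of $A$;
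- $M_1$ bounds the components of $b-Az$ over the boxes containing all the arguments;
- $M_2=\kappa\,(1+2\kappa\sum_{i,j}|A_{ij}|)$.

Let $e_1$ be the unit vector of the coordinate $\theta$. For $\beta\in\{0,1\}^r$, consider the following system in $(z,\pi,\delta)$:

$$0\le b-Az\le M_1(e-\delta),\qquad 0\le\pi\le M_2\delta,\qquad A^\top\pi=2\kappa A^\top\beta-e_1,\qquad \delta\in\{0,1\}^r. \tag{8}$$

This is a standard linearization of optimality conditions (Fortuny-Amat and McCarl 1981; see Buchheim 2023 for constants of polynomial size). The vector $\beta$ selects the face

$$P^\beta=\{z\in P: A_iz=b_i\text{ whenever }\beta_i=1\}.$$

**Lemma 2.** *System (8) has a solution for every $\beta$. If $P^\beta\ne\emptyset$, then in every solution $z$ minimizes $\theta$ over $P^\beta$.*

*Proof:* Every solution of (8) satisfies the optimality conditions of

$$\min\{\theta+2\kappa\,\beta^\top(b-Az):z\in P\}. \tag{9}$$

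Conversely, (9) has an optimal solution. By Carathéodory's theorem, it has a dual solution $\pi$ supported on linearly independent tight rows. Extending these rows to a basis gives $\pi_i\le\kappa\|2\kappa A^\top\beta-e_1\|_1\le M_2$. Taking $\delta$ to be the indicator vector of the support of $\pi$ solves (8).

Now let $z^*$ minimize $\theta$ over $P^\beta$. The same argument gives a vector $\mu$ such that

$$A^\top\mu=-e_1,\qquad \mu^\top(b-Az^*)=0,\qquad |\mu_i|\le\kappa,\qquad \mu_i\ge0\ \text{ if }\beta_i=0 .$$

For all $z\in P$ we obtain

$$\theta(z)-\theta(z^*)=\mu^\top(b-Az)\ge-\kappa\,\beta^\top(b-Az).$$

The objective of (9) is therefore at least $\theta(z^*)+\kappa\,\beta^\top(b-Az)$, and it equals $\theta(z^*)$ at $z^*$. Hence every minimizer of (9) lies in $P^\beta$ and has $\theta=\theta(z^*)$. ∎

A *rule* is a vector $\gamma=(\eta,v^1,\dots,v^k,\beta)$ in

$$\Gamma=E\times\{0,1\}^{kn_B+r}\subseteq\{0,1\}^N,\qquad N=q+kn_B+r .$$

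Let $R(x,t,\gamma)$ be the set of $\xi$-components of the solutions of (8). By Lemma 2,

$$\emptyset\ne R(x,t,\gamma)\subseteq\Xi(x,\eta)\qquad\text{for all }x\in X,\ t\in[L,U],\ \gamma\in\Gamma. \tag{10}$$

So every rule produces genuine scenarios. The next result shows that some rule produces sufficiently bad ones.

**Proposition 1.** *Fix $x\in X$ and $\eta\in E$. Put $J(\xi)=Q_U(x,\eta,\xi)$ and $J^*=\sup_{\xi\in\Xi(x,\eta)}J(\xi)$. There is a rule $\gamma$ with first block $\eta$ such that*

$$J(\xi)>t\qquad\text{for all }t\in[L,J^*)\text{ and all }\xi\in R(x,t,\gamma).$$

*Proof:* For $v\in\{0,1\}^{n_B}$, define the polytope

$$P_v=\{(\theta,\xi,w,s)\in[L,U]\times\Xi(x,\eta)\times[0,1]^{n_C}\times[0,1]:\ \rho(x,\theta,\eta,\xi,v,w)\le se\}.$$

Let $\varphi_v(\theta,\xi)$ be the least $s$ such that $(\theta,\xi,w,s)\in P_v$ for some $w$. This function is convex, and it is finite on $[L,U]\times\Xi(x,\eta)$ because $\rho\le e$. By (3),

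$$J(\xi)>\theta\iff\min_v\varphi_v(\theta,\xi)>0. \tag{11}$$

Call a nonempty face $\Phi$ of $P_v$ *lower* if $s=\varphi_v(\theta,\xi)$ on $\Phi$. Every point of $P_v$ with $s=\varphi_v(\theta,\xi)$ lies in a lower face. Indeed, $s-\varphi_v$ is concave and nonnegative on $P_v$, so it vanishes on the whole face whose relative interior contains that point.

To each lower face associate the polytope

$$K(\Phi)=\{(\theta,\xi,\sigma):\ 0\le\sigma\le s\ \text{ for some }(\theta,\xi,w,s)\in\Phi\}.$$

Let $\Omega$ be the union of the sets $\bigcap_vK(\Phi_v)$ over all ways of choosing one lower face $\Phi_v$ for each $v$. Then

$$\Omega=\{(\theta,\xi,\sigma):\ \theta\in[L,U],\ \xi\in\Xi(x,\eta),\ 0\le\sigma\le\min_v\varphi_v(\theta,\xi)\}.$$

By (11), Theorem 4 in the appendix applies. It yields vectors $v^1,\dots,v^k$, lower faces $\Phi_i$ of $P_{v^i}$, and a face $\Lambda$ of $\bigcap_{i=1}^kK(\Phi_i)$ with the following property. For every $t\in[L,J^*)$, the minimizer of $\theta$ over $\Lambda\cap\{\theta\ge t\}$ exists, is unique, and satisfies $J(\xi)>t$.

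Let $P_0$ be the polytope (5)–(7) for these vectors $v^i$. Every inequality describing $P_{v^i}$ is a row of $P_0$. Hence the conditions $(\theta,\xi,w^i,s_i)\in\Phi_i$, for $i=1,\dots,k$, define a face of $P_0$. Its projection onto $(\theta,\xi,\sigma)$ is $\bigcap_iK(\Phi_i)$. The preimage of $\Lambda$ in this face is again a face of $P_0$.

Let $\beta$ indicate the rows of (5)–(7) that are tight on this last face, with entry $0$ for row (4). Note that $\beta$ does not depend on $t$. For every $t\in[L,J^*)$, the set $P^\beta$ projects onto the nonempty set $\Lambda\cap\{\theta\ge t\}$. Lemma 2 completes the proof. ∎

### 3.3. Reformulation

It remains to remove $\gamma$ from the constraints, which we do with a binary copy $\gamma'$. Let $Z(x)$ be the set of all $(t,\gamma',z,\pi,\delta,v,w)$ such that

- $t\in[L,U]$ and $\gamma'\in\{0,1\}^N$;
- $(z,\pi,\delta)$ solves (8), written with $\gamma'$ in place of $\gamma$;
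- $v\in\{0,1\}^{n_B}$, $w\in[0,1]^{n_C}$ and $\rho(x,t,\eta',\xi,v,w)\le0$, where $\eta'$ is the first block of $\gamma'$ and $\xi$ is the corresponding block of $z$.

These conditions are mixed-integer linear jointly in $x$ and the listed variables, and they contain no uncertain parameter.

**Theorem 1.** *Under Assumptions 1 and 2, for every $x\in X$ the set $Z(x)$ is nonempty and*

$$F_U(x)=\max_{\gamma\in\Gamma}\ \min_{(t,\gamma',z,\pi,\delta,v,w)\in Z(x)}\ \Big\{t+(U-L)\sum_{i=1}^N(\gamma_i+\gamma_i'-2\gamma_i\gamma_i')\Big\}. \tag{12}$$

*The numbers of variables, constraints and binary uncertain parameters in (12) are $O((p+1)\nu)$. If the data, the bounds, $L$ and $U$ are rational, the reformulation can be constructed in polynomial time.*

*Proof:* The sum in (12) is the Hamming distance between $\gamma$ and $\gamma'$. The set $Z(x)$ is compact, so the minimum is attained whenever $Z(x)\neq\emptyset$.

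Let $\gamma\in\Gamma$ be arbitrary, and take $\gamma'=\gamma$ and $t=F_U(x)$. By (10), system (8) has a solution, and its scenario lies in $\Xi(x,\eta)$. Thus $Q_U(x,\eta,\xi)\le t$, and (3) provides $v$ and $w$. This point of $Z(x)$ has cost $F_U(x)$, which proves "$\ge$" in (12).

Conversely, $E$ is finite, so some $\eta\in E$ has $J^*=F_U(x)$. Take the rule $\gamma$ of Proposition 1. A point of $Z(x)$ with $\gamma'\ne\gamma$ costs at least $L+(U-L)=U\ge F_U(x)$. A point with $\gamma'=\gamma$ costs $t$ and satisfies $\xi\in R(x,t,\gamma)$ and $Q_U(x,\eta,\xi)\le t$. Proposition 1 then forces $t\ge F_U(x)$. This proves "$\le$".

System (4)–(7) contains $p+2$ copies of the system of Lemma 1, so $n$, $r$ and $N$ are $O((p+1)\nu)$. For rational data, let $\Delta$ be a common denominator of the entries of $A$, and let $\alpha\ge1$ bound their absolute values. Cramer's rule allows $\kappa=n!\,(\Delta\alpha)^n$. The constants $M_0$ and $M_1$ come from maximizing affine functions over boxes. All constants are therefore computable in polynomial time. ∎

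### 3.4. Dealing with infeasibility

Identity (12) equals $U$ exactly at the decisions that are not robustly feasible. A large enough $U$ makes these decisions unattractive. Let $\underline c$ and $\bar c$ be the extreme values of $c^\top x$, and $\bar d$ the largest value of $d^\top y$, on the given boxes.

**Corollary 1.** *Under Assumptions 1 and 2, choose $U>\bar d+\bar c-\underline c$ and replace $F$ in (1) by the right-hand side of (12). Problem (1) has a robustly feasible solution if and only if the new optimal value is at most $\bar c+\bar d$. In that case, the two problems have the same optimal value and the same optimal solutions.*

*Proof:* A robustly feasible $x$ has the same cost in both problems, and this cost is at most $\bar c+\bar d$. Any other $x$ costs at least $\underline c+U>\bar c+\bar d$ in the new problem. ∎

Since $\Gamma$ is finite, column-and-constraint generation (Zeng and Zhao 2013) with exactly solved subproblems terminates finitely on the new problem when $X$ is a mixed-integer linear set. On the original form of Example 1, no master problem with finitely many scenarios returns an optimal solution.

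### 3.5. Necessity of the assumptions

We now show that Assumption 1 is not an artifact of our construction. We allow a much wider class of reformulations:

$$F(x)=\inf_{a:\,(x,a)\in X'}\ \sup_{\gamma\in\Gamma'}\ \min_{z:\,(x,a,z)\in Z'}\gamma^\top z\qquad(x\in X). \tag{13}$$

Here $X'$ and $Z'$ are finite unions of polytopes of any dimension, and $\Gamma'$ is any nonempty bounded set. This form permits extra first-stage variables, real data and continuous uncertainty. It contains (12), since constants can be carried by a variable fixed to one.

**Theorem 2.** *There is an instance with $X=[0,1]^2$, $\Xi=[0,1]$, $q=0$ and complete recourse, containing one product of $\xi$ and a continuous variable, whose function $F$ has no representation (13). The variable can be taken in either stage.*

*Proof:* Let $Q(x,\xi)$ be the minimum of $y_0$ over all $y\in\{0,1\}^3$ such that

$$y_0+y_1+y_2\ge1,\qquad x_1-\xi\le1-y_1,\qquad \xi x_1-x_2\le1-y_2 .$$

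For a second-stage product, use $\xi y_3$ with a continuous variable $y_3=x_1$. We have $Q=1$ if $\xi<x_1$ and $\xi x_1>x_2$, and $Q=0$ otherwise. Hence $F(x)=1$ if $x_1^2>x_2$, and $F(x)=0$ otherwise. So $F$ is discontinuous along an arc of a parabola. We show that the discontinuities of a finite function of the form (13) lie in finitely many lines.

We use the following consequence of Hoffman (1952): the fibers of a polytope under a coordinate projection are Lipschitz continuous, in the Hausdorff distance, on the image of the polytope.

Write $Z'$ as a union of polytopes $Z_i$. Choose a hyperplane arrangement in $(x,a)$-space such that $X'$ and the projection of each $Z_i$ are unions of its relatively open cells. On a cell $C\subseteq X'$, the set $I$ of indices with a nonempty fiber $Z_i(x,a)$ is constant. Discard the cells with $I=\emptyset$, on which the inner value is $+\infty$. For the other cells, the function

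$$G_C(x,a)=\sup_{\gamma\in\Gamma'}\ \min_{i\in I}\ \min_{z\in Z_i(x,a)}\gamma^\top z$$

is Lipschitz on the polytope $\bar C$, because $\Gamma'$ is bounded.

If the fiber of $C$ over $x$ is nonempty, it is dense in the fiber of $\bar C$. The infimum of $G_C$ over it is therefore a Lipschitz function of $x$ on the projection of $C$. Thus $F$ is the minimum of finitely many functions, each continuous on the projection of a cell and equal to $+\infty$ elsewhere. The boundaries of these planar projections lie in finitely many lines, and $F$ is continuous off those lines. Finitely many lines cannot cover an arc of a parabola. ∎

**Remark 1.** Nonemptiness in Assumption 2 is also needed for an identity such as (12). Take $X=[0,1]$, $E=\{0,1\}$, $\Xi(x,\eta)=\{\xi\in[0,1]:\xi\le1-\eta-x\}$ and $Q=\eta$. Then $F(0)=1$ and $F(x)=0$ for $x>0$. The right-hand side of (12), however, is lower semicontinuous in $x$.

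### 3.6. Relation to the Lagrangian reformulations

The reformulations of Lefebvre et al. (2024) and Subramanyam (2022) dualize constraints that contain the scenario. They are exact because a binary scenario is a vertex of the cube. For continuous $\xi$, dualizing a copy constraint gives only the convex envelope of $Q(x,\cdot)$, which is identically zero in Example 1.

The last step of our construction is borrowed from this line of work. The penalty in (12) is that of Subramanyam (2022). The fact that the cost range is a sufficient multiplier when the copies are binary underlies Theorem 1 of Lefebvre and Subramanyam (2025); binary copy constraints also appear in Zou et al. (2019). For $p=0$, this elementary step is all that is needed. The new part is Proposition 1, which replaces a continuum of scenarios by rules encoded with $O((p+1)\nu)$ bits.

## 4. Problems with more stages

### 4.1. Statement of the result

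Consider $S$ recourse stages with histories $h_0=x$ and $h_j=(h_{j-1},\eta_j,\xi_j,y_j)$. In stage $j$, the adversary selects $\eta_j$ from a nonempty set $E_j(\eta_1,\dots,\eta_{j-1})$ of binary vectors, and then

$$\xi_j\in\Xi_j(h_{j-1},\eta_j)=\{\xi\in[0,1]^{p_j}:D_j\xi\le g_j(h_{j-1},\eta_j)\},$$

where $g_j$ is affine. The decision maker selects $y_j$ from a nonempty box $Y_j$, with integrality requirements on some components. All other constraints are placed in (2), where $y$, $\eta$ and $\xi$ now collect all stages.

A history produced in this way is *admissible*, whether or not it satisfies (2). Put $W_S(h_S)=d^\top y$ if (2) holds, and $W_S(h_S)=U$ otherwise. Define

$$W_{j-1}(h_{j-1})=\sup_{\eta_j,\,\xi_j}\ \inf_{y_j\in Y_j}W_j(h_j).$$

Thus $W_0$ is the analogue of $F_U$.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\Xi_j(h_{j-1},\eta_j)\ne\emptyset$ for every $j$, every admissible $h_{j-1}$ and every allowed $\eta_j$. Then $W_0(x)$ is, for every $x\in X$, the value of a problem with $S$ recourse stages and deterministic mixed-integer linear constraints. Its uncertainty in stage $j$ consists of $\eta_j$ and unrestricted bits, and enters only the objective function, affinely. The problem has $\nu^{O(S)}$ variables, constraints and uncertain parameters. For rational data and fixed $S$, it can be constructed in polynomial time.*

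### 4.2. Encoding the affine pieces

The cost-to-go is no longer the value of one mixed-integer program, so we need another way to name its affine pieces.

A *template* for a real vector $a$ is a system of equations $C\zeta=\chi(a,v)$, where $\chi$ is affine and $v$ is binary. The first coordinate of $\zeta$ is denoted by $s$. The size of a template is its number of rows, unknowns and bits.

A *code* is a value of $v$ together with a subset of the rows. It *represents* an affine function $\varphi$ if, for every $a$, these rows have a solution and all their solutions have $s=\varphi(a)$. A function is *generated* by the template if it is obtained from represented functions by finitely many maxima and minima. By distributivity, it is then both a maximum of minima and a minimum of maxima.

**Lemma 3.** *Let $\varphi(a,u)$ be generated by a template of size $\omega$, where $u\in\mathbb R^l$. Let $\Pi(a)=\{u:Du\le g(a)\}$, where $g$ is affine and the $m'$ inequalities include bounds on $u$. There is a template of size $O((l+1)\omega+m')$ that generates functions equal to $\max_{u\in\Pi(a)}\varphi$ and $\min_{u\in\Pi(a)}\varphi$ wherever $\Pi(a)\ne\emptyset$. It depends only on the old template, $D$ and $g$.*

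*Proof:* The new template has unknowns $s$ and $u$. It contains $l+1$ copies of the old template, with first coordinates $s^i$, together with the rows $s=s^i$ and the rows $Du=g(a)$.

For the maximum, write $\varphi$ as a maximum of minima. It suffices to treat one term $\min_i\varphi_i$, where $\varphi_i=\alpha_i(a)+c_i^\top u$. By linear programming duality, its maximum over a nonempty $\Pi(a)$ is the minimum of

$$\sum_i\mu_i\alpha_i(a)+\pi^\top g(a) \tag{14}$$

over the vertices of $\{(\mu,\pi)\ge0:\sum_i\mu_i=1,\ D^\top\pi=\sum_i\mu_ic_i\}$. This polyhedron does not depend on $a$.

At a vertex, the columns in the support are linearly independent, so there are at most $l+1$ of them. The equations $s=\varphi_i(a,u)$ for $\mu_i>0$ and $D_ju=g_j(a)$ for $\pi_j>0$ are therefore solvable for every $a$. Summing them with weights $(\mu,\pi)$ shows that $s$ equals (14) in every solution. So (14) is represented by the code that imposes these equations, using one copy for each $\varphi_i$ involved. The minimum is treated symmetrically. ∎

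Optimizing over bounded integer arguments is simpler. One moves their binary expansions from $a$ into $v$ and takes a finite maximum or minimum.

### 4.3. Proof of Theorem 3

*Violation functions.* The proof of Lemma 1 gives an affine map $\rho(\theta,h_S,v,w)$ such that, for $\theta\in[L,U]$, we have $W_S(h_S)\le\theta$ if and only if $\rho\le0$ for some $v,w$. Define

$$V_S(\theta,h_S)=\min_{v,w}\max\{0,\rho_1,\dots,\rho_m\},\qquad V_{j-1}(\theta,h_{j-1})=\max_{\eta_j,\,\xi_j}\ \min_{y_j\in Y_j}V_j(\theta,h_j).$$

The innermost function is generated by the template with rows $s=0$ and $s=\rho_i$. Apply Lemma 3 at most $2S+1$ times, and eliminate the integer arguments as just described. This gives templates of size $\nu^{O(S)}$ with the following property. For each fixed $(\eta_1,\dots,\eta_j)$, the functions $V_j$ and $\min_{y_j}V_j$ agree with generated functions on admissible arguments. In particular, they are continuous, and all the optima above are attained.

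By backward induction, $V_j(\theta,h_j)=0$ if and only if $W_j(h_j)\le\theta$. Indeed, if this holds for $j$, then $W_j$ has closed sublevel sets in $y_j$, so its infimum over $Y_j$ is attained. The equivalence for $j-1$ follows.

*Rules.* Fix $j$, an admissible $h_{j-1}$ and an allowed $\eta_j$. Put $J(\xi_j)=\min_{y_j}W_j$ and $\psi(\theta,\xi_j)=\min_{y_j}V_j$, so that $J(\xi_j)>\theta$ if and only if $\psi(\theta,\xi_j)>0$. Write $\psi$ as a maximum of minima of functions $\varphi_i$ represented by its template $C\zeta=\chi(a,v)$, where $a=(\theta,h_{j-1},\eta_j,\xi_j)$. Theorem 4 applies to the polytopes

$$K_i=\{(\theta,\xi_j,\sigma)\in[L,U]\times\Xi_j(h_{j-1},\eta_j)\times[0,1]:\ \sigma\le\varphi_i\}.$$

It selects $p_j+2$ of them and a face $\Lambda$ of their intersection.

Replace (4)–(7) by the constraints $t\le\theta$, $L\le\theta\le U$, $\xi_j\in\Xi_j(h_{j-1},\eta_j)$, $0\le\sigma\le1$ and, for $i=1,\dots,p_j+2$,

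$$-\varepsilon^i\le C\zeta^i-\chi(a,v^i)\le\varepsilon^i,\qquad 0\le\varepsilon^i\le M_4e,\qquad \|\zeta^i\|_\infty\le M_3,\qquad \sigma\le s^i .$$

Here $M_3$ bounds the basic solutions of all solvable subsystems of the template, for $a$ in its box. The constant $M_4$ bounds $\|C\zeta-\chi\|_\infty$ on the resulting boxes. For rational data, both have encoding length polynomial in that of the template, by Cramer's rule.

This polytope is nonempty for all binary $v^i$: take $\theta=t$, $\zeta^i=0$, $\varepsilon^i=M_4e$ and $\sigma=0$. Now drop the row $t\le\theta$, and use the codes of the selected functions $\varphi_i$. Setting $\varepsilon^i$ to zero on the rows of the $i$-th code defines a face that projects onto the intersection of the selected $K_i$. As in Proposition 1, the preimage of $\Lambda$ in this face determines a vector $\beta$.

The corresponding system (8) thus defines stage-$j$ rules $\gamma_j=(\eta_j,v^1,\dots,v^{p_j+2},\beta)$ with two properties:

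(a) For every $t\in[L,U]$, every rule produces some scenario, and only scenarios in $\Xi_j(h_{j-1},\eta_j)$.

(b) For each admissible $h_{j-1}$, some rule has the following property. For all $t\in[L,W_{j-1}(h_{j-1}))$, each scenario it produces satisfies $\min_{y_j}W_j>t$.

*The reformulated problem.* In stage $j$, the adversary selects $\gamma_j$. The decision maker selects a binary copy $\gamma_j'$, a solution of the stage-$j$ system (8), and $y_j\in Y_j$. The system is written in terms of the copies and of the previously produced $\xi_i$ and $y_i$. In stage 1, the decision maker also selects $t\in[L,U]$, which is used in all stages. In stage $S$, the decision maker must also satisfy $\rho\le0$ at $\theta=t$. The cost is

$$t+(U-L)\sum_{j=1}^S\|\gamma_j-\gamma_j'\|_1,$$

with each distance written as in (12).

The decision maker can guarantee $W_0(x)$ by taking $t=W_0(x)$ and copying every rule. By (a), each stage then offers a choice of $y_j$ that keeps $W_j(h_j)\le t$. In particular, the final constraint can be met.

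Conversely, let the adversary play the rule given by (b) in each stage, as long as the copies are correct. An incorrect copy leads to a cost of at least $U\ge W_0(x)$. If all copies are correct and $t<W_0(x)$, then (b) gives $W_j(h_j)>t$ for every $j$, and the final constraint cannot be met. The value is therefore $W_0(x)$. The bounds on size and construction time follow from those for the templates, as in Theorem 1. ∎

## 5. Conclusions

For bounded linear ARO problems, discreteness of the uncertainty is not needed to move it to the objective function. It suffices that no continuous parameter multiplies a continuous variable, and this condition cannot be dropped. The reformulation adds integer recourse variables and uses large worst-case constants, and we have not tested it computationally. Two questions remain open: how to obtain small constants for specific applications, and whether the exponential dependence on the number of stages is necessary.

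## Appendix A: Edge selection property

The following result explains why $p+2$ copies suffice, however many integer responses there are.

**Theorem 4.** *Let $\Xi\subseteq\mathbb R^p$ be nonempty, let $J:\Xi\to(L,U]$, and put $J^*=\sup J$. Let $\mathcal K$ be a finite family of polytopes in $[L,U]\times\Xi\times\mathbb R_+$, and let $\Omega$ be a union of intersections of nonempty subfamilies of $\mathcal K$. Suppose that, for all $(\theta,\xi)\in[L,U]\times\Xi$,*

$$J(\xi)>\theta\iff(\theta,\xi,\sigma)\in\Omega\ \text{ for some }\sigma>0. \tag{15}$$

*Then there are $K_1,\dots,K_{p+2}\in\mathcal K$, not necessarily distinct, and a face $\Lambda$ of their intersection with the following property. For every $t\in[L,J^*)$, the problem*

$$\min\{\theta:(\theta,\xi,\sigma)\in\Lambda,\ \theta\ge t\} \tag{16}$$

*has a unique solution, and this solution satisfies $J(\xi)>t$.*

*Proof:* By (15), $\Omega$ contains a sequence of points with $\sigma>0$ and $\theta\to J^*$. One of the finitely many intersections forming $\Omega$, say $K$, contains infinitely many of them.

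Every point of $K$ with $\sigma>0$ has $\theta<J(\xi)\le J^*$. Such points are dense in $K$, since $K$ is convex and $\sigma\ge0$ on $K$. Hence the maximum of $\theta$ over $K$ is $J^*$. It is attained at a vertex $a^0$, and necessarily $\sigma(a^0)=0$. Since $a^0$ does not maximize $\sigma$ over $K$, there is an edge $[a^0,a^1]$ of $K$ with $\sigma(a^1)>0$. It follows that $\tau:=\theta(a^1)<J^*$.

Describe each member of $\mathcal K$ by finitely many inequalities, and describe $K$ by the inequalities of the members that it intersects to form. The ambient dimension is $p+2$. Hence $p+1$ linearly independent inequalities are tight along the edge, and they determine the line containing it. Since $a^1$ is a vertex, one further inequality is tight at $a^1$ and strict at $a^0$. Let $K_1,\dots,K_{p+2}$ be the members that supply these $p+2$ inequalities. Let $\Lambda$ be the face of their intersection on which the first $p+1$ inequalities are tight.

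The set $\Lambda$ lies on the line through $a^0$ and $a^1$, and it contains $[a^0,a^1]$. By the last inequality, it does not extend beyond $a^1$. The coordinate $\theta$ increases strictly along this line from $a^1$ to $a^0$. So, for $t\in[L,J^*)$, the unique solution of (16) is the point of the edge with $\theta=\max\{t,\tau\}<J^*$. This point lies in $K$ and differs from $a^0$, so it has $\sigma>0$. By (15), it satisfies $J(\xi)>\theta\ge t$. ∎
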